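\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\supp}{supp}

\title{False Lock in the Galerkin Feedback Particle Filter\\
for a Static State on $SO(2)$ and $SO(3)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

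\begin{abstract}
The Galerkin feedback particle filter approximates its gain using
finitely many basis functions. We ask whether it finds a state that does
not move. It need not, even with the correct model, the correct prior and
infinitely many particles: the whole ensemble can converge, at rate
$1/t$, to a point that the observations rule out. For the bases on
$SO(2)$ and $SO(3)$ proposed by Zhang, Taghvaei and Mehta, we construct
concentrated priors under which this false lock has probability
arbitrarily close to one for all large ensembles. The observation
function can be any nonconstant analytic function that, on $SO(3)$, does
not depend on the rotation angle alone. For every Fourier truncation on
either group and every nonconstant smooth observation function, we
construct priors under which the probability is bounded below uniformly
over large ensembles. The same holds on $\R^d$ for the polynomials of
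degree at most $n$, for each $n\ge2$. On a compact group, a fixed ridge
term in the Galerkin matrix excludes false lock.
\end{abstract}

\section{Introduction}

The feedback particle filter (FPF) \cite{YMM} steers each particle by the
product of a gain and an error. Zhang, Taghvaei and Mehta \cite{ZTM}
extended it to matrix Lie groups and showed that it is exact when the
gain solves a Poisson equation. Their algorithms replace that equation by
a Galerkin system, with two basis functions on $SO(2)$ and four on
$SO(3)$. Each basis has one more function than the dimension of the
group.

This paper asks whether these algorithms learn a constant state from an
unlimited record of observations. One would expect so. The exact filter
does, and for a linear observation on the line so does the cruder
constant gain approximation. However, on a concentrated ensemble the
extra basis function acts as a quadratic. It gives the gain a zero, and
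the feedback can then contract the ensemble onto that zero instead of
moving it to the true state. We call this outcome a \emph{false lock}.

The results, all for a signal without process noise, are the following.

\smallskip
\noindent$\bullet$ \textbf{False lock with probability near one.}
For both filters of \cite{ZTM}, under a mild condition on the observation
function, there are priors for which false lock is as likely as desired.
This holds for all large ensembles and in the mean-field limit
(Theorem~\ref{thm:one}). The state and the particles are drawn from the
same prior, and the exact gain exists at all times.

\smallskip
\noindent$\bullet$ \textbf{Larger bases.}
For each Fourier truncation on $SO(2)$ or $SO(3)$, and each full
polynomial basis of degree at least two on $\R^d$, there are priors for
which false lock has positive probability. The lower bound is uniform as
the ensemble grows and as these priors concentrate
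(Theorem~\ref{thm:all}). The proof finds a self-similar collapse with an
exponential profile and shows that it is stable at every order of
truncation.

\smallskip
\noindent$\bullet$ \textbf{Regularization.}
On a compact group, false lock is impossible once a fixed positive
multiple of the identity is added to the Galerkin matrix
(Proposition~\ref{prop:ridge}).

\medskip
The closest earlier work is by Taghvaei and Mehta \cite{TMgain}. In a
simulation with a static state they observed that a polynomial Galerkin
gain can take the wrong sign and that some particles then diverge during
the transient. They attributed this to the Gibbs phenomenon. Their error
bounds, like the recent ones for a different Galerkin scheme in
\cite{WSL}, concern the gain at one fixed time; see also the survey
\cite{TMsurvey}. Long-time accuracy is known for linear models
\cite{TMlinear,BDM,HPS}, and \cite{JBHM} proves convergence of nonlinear
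transport filters to their mean-field limits. Known divergence results
have other causes: model error for the Kalman filter \cite{Fitz}, and
the interplay of the forecast map with a finite ensemble for the ensemble
Kalman filter \cite{KMT}. We know of no earlier proof that a Galerkin FPF
converges to a wrong state. Two ideas in the proofs are borrowed. One is
the Stein identity for the Gamma law \cite{DZ}. The other is that
gradient maps become triangular under anisotropic scaling, as in the
passage from Brenier's map to Knothe's \cite{CGS}.

Sec.~\ref{sec:prelim} recalls the filter and Sec.~\ref{sec:problem} poses
the problem. The results are stated in Sec.~\ref{sec:results} and applied
to particular bases in Sec.~\ref{sec:examples}. The proofs are collected
in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $G$ be a connected matrix Lie group of dimension $d$ with a
left-invariant metric. On $SO(3)$ we use the inner product
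$\frac12\operatorname{Tr}(\Omega_1^T\Omega_2)$, as in \cite{ZTM}. The
derivative of a function $f$ along a vector field $v$ is written $vf$.
Fix a smooth observation function $h:G\to\R^m$; the setting of \cite{ZTM}
is $m=1$.

A \emph{basis} is a list of smooth functions $\psi_1,\dots,\psi_L$ such
that $1,\psi_1,\dots,\psi_L$ are linearly independent. Let $\cF$ be the
span of these $L+1$ functions. For a probability measure $\pi$, the
\emph{Galerkin gains} $\K_1,\dots,\K_m$ are the gradients of elements of
$\cF$ that satisfy
\begin{equation}\label{eq:gal}
 \pi(\K_j\psi)=\Cov_\pi(h_j,\psi)\qquad\text{for all }\psi\in\cF .
\end{equation}
They are defined when the matrix
$A_{kl}=\pi(\langle\grad\psi_k,\grad\psi_l\rangle)$ is invertible.

\smallskip
\emph{Example:} Up to signs, the bases of \cite{ZTM} are the components
of
\begin{equation}\label{eq:bases}
 \Psi=(\cos\theta,\sin\theta)\ \text{ on }SO(2),\qquad
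 \Psi=(\cos\theta,\ \omega\sin\theta)\ \text{ on }SO(3).
\end{equation}
Here $\theta$ is the angle of the rotation and $\omega\in S^2$ is its
axis.

\smallskip
Let $\cP_n$ denote the polynomials of degree at most $n$ in $d$
variables. A basis has \emph{order $n$} at a point if taking the Taylor
polynomial of degree $n$ there is a bijection $\cF\to\cP_n$. This does
not depend on the chart.

\section{The Static Filtering Problem}\label{sec:problem}

\subsection{Model and filter}

The state $X\sim\pi_0$ is constant in time and is observed through
\[
 \ud Z_t=h(X)\ud t+\ud W_t ,
\]
where $W$ is a standard Wiener process independent of $X$. The particles
$X_0^1,\dots,X_0^N$ are drawn independently from $\pi_0$, and
independently of $(X,W)$. We use the It\^o form of the FPF, which is the
form in which exactness is proved in \cite{ZTM}. In any chart it reads
\begin{equation}\label{eq:fpf}
 \ud X_t^i=\sum_j\K_j(X_t^i)
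 \Big(\ud Z_t^j-\frac{h_j(X_t^i)+\pi_t(h_j)}2\ud t\Big)
 +\frac12\sum_j(\K_j\cdot\nabla)\K_j(X_t^i)\ud t .
\end{equation}
The gains solve \eqref{eq:gal} for the current ensemble $\pi_t$. For
$N<\infty$ this is the empirical measure of the particles. For $N=\infty$
it is the conditional law of a particle given the observations, that is,
the image of the prior under the flow of \eqref{eq:fpf}.

\subsection{Problem statement}

The exact posterior is
$\pi_t^*(\mathrm dx)\propto
\exp(h(x)\cdot Z_t-\frac t2|h(x)|^2)\,\pi_0(\mathrm dx)$.
Call a prior \emph{regular} if it is carried by a closed box in some
chart and has a smooth, strictly positive density on that box. For such a
prior, $\pi_t^*$ satisfies a Poincar\'e inequality with constant at most
$Ce^{C(t+|Z_t|)}$. The exact gain therefore exists and is square
integrable at each time. Since $Z_t/t\to h(X)$, martingale convergence
also gives $\pi_t^*(h)\to h(X)$ almost surely. The question is whether
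$\pi_t(h)$ has the same limit.

\begin{definition}
A \emph{false lock} is the event that the filter exists for all $t\ge0$,
with $A$ invertible throughout, and that for some $c_\infty\in G$,
\[
 \sup_{x\in\supp\pi_t}\operatorname{dist}(x,c_\infty)=O(1/t)
 \qquad\text{and}\qquad h(c_\infty)\ne h(X).
\]
\end{definition}

\section{False Lock of the Galerkin Filter}\label{sec:results}

\subsection{Mechanism}

The following heuristic explains the results. On a short arc, the basis
$\{\sin\theta,\cos\theta\}$ behaves like $\{x,x^2\}$ on the line. Take
$h(x)=x$, and let the ensemble have mean $\bar x$, variance $P$ and third
central moment $\mu_3>0$. Then \eqref{eq:gal} gives
\[
 \K(x)=s\,(x-c),\qquad s=\frac{\mu_3}{2P},\qquad
 c=\bar x-\frac{2P^2}{\mu_3}.
\]
This field generates dilations about $c$. They preserve $c$ and the shape
of the ensemble, and $s$ is proportional to its width. If $c-X\gg s$, the
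leading terms of \eqref{eq:fpf} give $\dot s=-(c-X)s^2$. The ensemble
thus shrinks like $1/t$ onto $c$ and never reaches $X$.

\subsection{Main results}

\begin{theorem}\label{thm:one}
Use the basis \eqref{eq:bases}. Suppose that either $G=SO(2)$ and $h$ is
nonconstant, or $G=SO(3)$ and $h$ is real analytic and not a function of
$\theta$ alone. For every $\eta>0$ there are a regular prior and an
integer $N_0$ such that
\[
 \Prob(\text{false lock})\ge1-\eta
 \qquad\text{for all }N_0\le N\le\infty .
\]
\end{theorem}

\begin{theorem}\label{thm:all}
Suppose that at some $x_0\in G$ the basis has order $n\ge2$ and the
derivative of $h$ is nonzero, and that the metric is conformally flat
near $x_0$. Then there are $p_*>0$ and an integer $N_0$ with the
following property. Every neighborhood of $x_0$ carries a regular prior
for which
\[
 \Prob(\text{false lock})\ge p_*
 \qquad\text{for all }N_0\le N\le\infty .
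\]
\end{theorem}

Both theorems rest on a normal form for the gain
(Appendix~\ref{app:normal}) and a trapping estimate
(Appendix~\ref{app:trap}). Their proofs are completed in
Appendices~\ref{app:one} and~\ref{app:all}.

\begin{remark}
These priors are constructed for the purpose. For each finite $N\ge N_0$,
false lock also has positive probability under every prior $\pi_0'$ with
a continuous positive density, such as Haar measure on a compact group.
Indeed $\pi_0'\ge a\pi_0$ for some $a>0$, so the probability falls by at
most the factor $a^{N+1}$. This last bound is not uniform in $N$.
\end{remark}

\subsection{Regularization}

During a false lock the matrix $A$ tends to a singular matrix. The next
result, proved in Appendix~\ref{app:ridge}, shows that the unbounded
growth of $A^{-1}$ is essential.

\begin{proposition}\label{prop:ridge}
Let $G$ be compact, and replace $A$ by $A+\lambda I$ in the Galerkin
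system, with $\lambda>0$ fixed. Put
$V_t=\iint|x-x'|^2\pi_t(\mathrm dx)\pi_t(\mathrm dx')$, using the
Frobenius norm. If $V_0>0$, then $\int_0^\infty V_t\ud t=\infty$ almost
surely. In particular, false lock has probability zero.
\end{proposition}

\section{Examples}\label{sec:examples}

The three groups below have constant curvature, so they are locally
conformally flat. In each case $h$ is any nonconstant smooth function.

\subsection{Bases on $SO(2)$}

Take any real analytic basis with $L\ge2$. The Wronskian of
$1,\psi_1,\dots,\psi_L$ has finitely many zeros, and away from them the
basis has order $L$. Theorem~\ref{thm:all} therefore applies to every
such basis, including every Fourier truncation. In the remaining case
$L=1$, the gain always vanishes at the extrema of $\psi_1$.

\subsection{Bases on $SO(3)$}

Let $\cF$ be spanned by the Wigner functions of order at most
$\ell\ge1$. For $\ell=1$ the basis consists of the nine entries of the
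rotation matrix, which span the first Laplace eigenspace considered in
\cite{ZTM2}. In terms of a unit quaternion $q$, the space $\cF$ consists
of the forms of degree $2\ell$. Near the identity these are
\[
 q_0^{2\ell}\,f(q_1/q_0,q_2/q_0,q_3/q_0),\qquad f\in\cP_{2\ell}.
\]
The basis thus has order $2\ell$ at the identity, and by translation
invariance at every point. Theorem~\ref{thm:all} applies for every
$\ell$.

\begin{remark}
This example covers a rotating body with known angular velocity and the
usual two-vector sensor $h(R)=(R^Tr_1,R^Tr_2)$. Write the attitude as
$XO_t$, with $O_t$ known. Right translation by $O_t$ is an isometry that
preserves $\cF$ and transforms $h$ by an orthogonal matrix. Equation
\eqref{eq:fpf} is invariant under orthogonal transformations of
$(h,\mathrm dZ)$. Hence the processes $X_t^iO_t^{-1}$ solve the static
filter, and a false lock is a permanent attitude error.
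\end{remark}

\subsection{Polynomials on $\R^d$}

Theorem~\ref{thm:all} applies to $\cF=\cP_n$ for every $n\ge2$, even when
$h$ is linear. The condition $n\ge2$ cannot be dropped. For $n=d=1$ and
$h(x)=x$, an ensemble with initial variance $P_0>0$ has mean
$(\bar x_0/P_0+Z_t)/(1/P_0+t)$, which converges to $X$.

\section{Conclusions}

For a static state and suitable priors, the Galerkin FPF on $SO(2)$ and
$SO(3)$ can converge to a point contradicted by the data. The failure
survives the mean-field limit, and every finite Fourier basis is subject
to it for some prior.

Three questions are left open: whether false lock occurs for $N=\infty$
under the Haar prior, how long it persists under small process noise, and
whether the regularized filter is consistent.
Proposition~\ref{prop:ridge} excludes only a collapse with integrable
variance.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

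\subsection{Normal form of the gain}\label{app:normal}

We refer to the setting of Theorem~\ref{thm:one} as Case~1 and to that of
Theorem~\ref{thm:all} as Case~2. In each case we choose a chart in which
$p:=\partial_1h(0)\in\R^m$ is a unit vector, together with exponents
$b_1,\dots,b_d$.

\begin{itemize}
\item Case~1, $SO(2)$. Use a shifted and scaled angle, and $b_1=1$.
\item Case~1, $SO(3)$. At some point with angle $\theta_0\in(0,\pi/2)$,
the derivative of $h$ in $\omega$ is nonzero. Otherwise $h$ would be
conjugation invariant on an open set, and so everywhere by analyticity.
Let $x_1,x_2$ be coordinates for $\omega$ centered there, let
$x_3=\theta-\theta_0$, and put $b=(1,1,\sec^2(\theta_0/2))$. Note that
$1<b_3<2$.
\item Case~2. Use a conformal chart centered at $x_0$, suitably rotated
and dilated. Fix $1=b_1<\dots<b_d<(n+3)/(n+2)$.
\end{itemize}

A \emph{frame} consists of a point $c$, an orthogonal matrix $U$ and a
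matrix $S=\diag(s_1,\dots,s_d)$ with $s_k>0$. In Case~1 we require $U=I$,
and also $s_2=s_1$ if $d=3$. Write $s=s_1$, $B=US$ and $x=c+By$, and let
$\nu$ be the ensemble in the coordinate $y$.

Lemma~\ref{lem:normal} supplies a closed box $D$, a probability measure
$\nu_*$ on $D$ and a constant $\delta_0$. Let $D'$ be the closed unit
neighborhood of $D$, and let $\mathsf d$ be the Wasserstein-1 distance. A
\emph{$\delta$-state} is a frame with a measure $\nu$ on $D'$ such that
\[
 s,\ |c|,\ |U-I|,\ \mathsf d(\nu,\nu_*)\le\delta,\qquad
 \Big|\frac{\log s_k}{\log s}-b_k\Big|\le\delta_0\quad\text{for all }k.
\]
Bounds $O(\cdot)$ are uniform over $\delta$-states with $\delta$ small.
For functions of $y$ they hold in each $C^k(D')$. In this subsection and
the next, $o(1)$ denotes a quantity that tends to zero uniformly as
$\delta\to0$.

Let $\cT$ be the space of vector fields whose $k$-th component is a
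polynomial of degree at most $n-1$ in $y_1,\dots,y_k$. Let
$\cT_2\subset\cT$ consist of the fields without constant or linear terms.

\begin{lemma}\label{lem:normal}
There are $D$, $\nu_*$ and $\delta_0,\alpha\in(0,\frac14]$ such that, for
small $\delta$, the matrix $A$ is invertible at every $\delta$-state and
\begin{equation}\label{eq:normal}
 B^{-1}\K_j(c+By)
 =s\,\big[a_j+M_jy+p_j'\,w[\nu](y)+O(s^\alpha)\big].
\end{equation}
Here $a_j,M_j,p_j'$ are smooth functions of the frame and of finitely
many moments of $\nu$, and
\[
 a_j=o(1),\qquad M_j=p_j\diag(b)+o(1),\qquad p_j'=p_j+o(1).
\]
Moreover $s_k\le s$ for all $k$, and the following hold.

(i) In Case~1, $D=[1,7]\times[-1,1]^{d-1}$ and
$\nu_*=\frac34\delta_{2e_1}+\frac14\delta_{6e_1}$. We have $w=0$, and
$M_j$ is diagonal, with equal first two entries if $d=3$.

(ii) In Case~2, $\nu_*$ has a smooth positive density on
$D\supset[-2,2]^d$. The matrix $M_j$ is lower triangular, and
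$s_{k+1}/s_k\le s^\alpha$. The field $w[\nu]\in\cT_2$ is a smooth
function of finitely many moments, with $w[\nu_*]=0$. The linear map
\[
 J[\nu]u=\frac{\mathrm d}{\mathrm dr}\Big|_{r=0}
 w[(\mathrm{id}+ru)_*\nu],\qquad u\in\cT_2,
\]
has only positive eigenvalues when $\nu=\nu_*$.
\end{lemma}

\emph{Proof in Case 1.}
Since $|\Psi|=1$, the function
$\frac12|\Psi-\Psi(c)|^2=1-\Psi(c)\cdot\Psi$ lies in $\cF$. On $SO(3)$
the metric is $\mathrm d\theta^2+4\sin^2(\theta/2)\,\mathrm d\omega^2$,
while $|\mathrm d\Psi|^2=\mathrm d\theta^2+\sin^2\theta\,\mathrm d\omega^2$.
A multiple of this function therefore has gradient
$Q_c(x-c)+O(|x-c|^2)$, where
\[
 Q_c=\diag\big(1,1,\sec^2(\theta(c)/2)\big).
\]
On $SO(2)$ the same holds with $Q_c=1$. As $\Psi$ is an immersion near
the origin, $\cF$ also contains functions with gradients
$e_k+O(|x-c|)$. These $d+1$ functions span $\cF$ modulo constants.

Put $z=(x-c)/s=Sy/s$, and let $\langle\cdot,\cdot\rangle_c$ be the metric
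at $c$. After normalization, and up to errors $O(s)$, the trial fields in
\eqref{eq:gal} are $e_k$ and $Q_cz$. The test functions are
$\langle e_k,z\rangle_c$ and $\frac12\langle z,Q_cz\rangle_c$. Also
$h_j=h_j(c)+s(H_j+O(s))$, where $H_j=\sum_k\partial_kh_j(c)z_k$. This
system is uniformly invertible when $\nu$ has support in a fixed bounded
set and $\Var_\nu(y_1)$ is bounded below. For all such $\nu$, solving it
gives
\begin{equation}\label{eq:affine}
\begin{split}
 S^{-1}\K_j&=s\,\big[\Cov_\nu(y,H_j)+\kappa_jQ_c(y-\bar y)
 +O(s^2/s_d)\big],\\
 \kappa_j&=\frac{\Cov_\nu\big(H_j,
 \langle z-\bar z,Q_c(z-\bar z)\rangle_c\big)}
 {2\,\nu\big(|Q_c(z-\bar z)|_c^2\big)},
\end{split}
\end{equation}
where bars denote means. As $b_d<2$, the error is $O(s^\alpha)$ for small
$\delta_0$ and $\alpha$. Under $\nu_*$, the variable $y_1$ has mean $3$,
variance $3$ and third central moment $6$. At $c=0$ and $\nu=\nu_*$ we
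thus get $\kappa_j=p_j$, and the affine field in \eqref{eq:affine} equals
$p_jQ_0y=p_j\diag(b)y$. Take $p'=p$.

\medskip
\emph{Proof in Case 2.}

\emph{1. Reduction to a triangular system.}
Choose $\delta_0$ and $\alpha$ so small that $s_{k+1}/s_k$ and
$s^{n+3}/s_d^{n+2}$ are at most $s^\alpha$. The basis has order $n$ at
all points near the origin. Hence for $1\le|\beta|\le n$ the space $\cF$
contains a function equal to $y^\beta+O(s^{n+1}/s_d^n)$.

In the coordinate $y$ the gradient is $\varrho(c+By)S^{-2}\nabla_y$, with
$\varrho$ smooth and positive. Let $k$ be the last index with
$\beta_k>0$. The gradient of the function above, multiplied by
$s_k^2/\varrho(c)$, is
\[
 (\partial_ky^\beta)\,e_k+O(s^\alpha).
\]
These leading terms form a basis of $\cT$. Furthermore
$h_j=h_j(c)+s(p_j'y_1+O(s^\alpha))$, where $p'$ is the derivative of $h$
at $c$ along $Ue_1$. So \eqref{eq:gal}, divided by $s$, is an
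$O(s^\alpha)$ perturbation of the system solved by $p_j'v$, where
\begin{equation}\label{eq:tri}
 v\in\cT,\qquad \nu(vq)=\Cov_\nu(y_1,q)\quad\text{for all }q\in\cP_n .
\end{equation}

This square system is invertible whenever $\supp\nu$ has an interior
point. To see this, suppose $\nu(vq)=0$ for all $q$, and that
$v_1=\dots=v_{k-1}=0$. The choice $q=\int_0^{y_k}v_k\ud y_k$ gives
$\nu(v_k^2)=0$. By induction $v=0$.

Write the solution as $v[\nu]=a+My+w[\nu]$ with $w[\nu]\in\cT_2$, and put
$a_j=p_j'a$ and $M_j=p_j'M$. Both $v[\nu]$ and $J[\nu]$ depend smoothly
on the moments of $\nu$ of degree at most $3n$, and on nothing else. It
remains to find $\nu_*$ with $v[\nu_*]=\cE:=\diag(b)y$ and with
$J[\nu_*]$ as stated.

\smallskip
\emph{2. A self-similar profile.}
Let $\mu$ be the law of $(r,r^{b_2}\xi_2,\dots,r^{b_d}\xi_d)$, where $r$
is standard exponential, the $\xi_k$ are uniform on $[-1,1]$, and all are
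independent. For $i\ge1$ put $f_i(r)=i!\sum_{l=1}^ir^{l-1}/l!$, a monic
polynomial of degree $i-1$. Then
$(rf_i(r)e^{-r})'=-(r^i-i!)e^{-r}$. Since $\cE=r\partial_r$ at fixed
$\xi$, integration by parts gives
\begin{equation}\label{eq:stein}
 \Cov_\mu(y_1^i,q)=\mu\big(f_i(y_1)\,\cE q\big)
 \quad\text{for every polynomial }q.
\end{equation}
As $f_1=1$, we obtain $v[\mu]=\cE$.

\smallskip
\emph{3. Its spectrum.}
Differentiate \eqref{eq:tri} at $\mu$ along $u\in\cT_2$. The derivative
$v'$ satisfies
\[
 \mu(v'q)+\mu(u\cE q)=\Cov_\mu(u_1,q)+\Cov_\mu(y_1,uq).
\]
By \eqref{eq:stein} the last term is $\mu(\cE uq)$. Therefore
\[
 \mu(v'q)=\mu([\cE,u]q)+\Cov_\mu(u_1,q).
\]
For $u=y^\beta e_k$ we have $[\cE,u]=(b\cdot\beta-b_k)u$. If $k\ge2$,
then $u_1=0$, so $u$ is an eigenvector of $J[\mu]$ with eigenvalue
$b\cdot\beta-b_k\ge2-b_d>0$. If $k=1$, then $u=y_1^ie_1$ with
$2\le i\le n-1$, and \eqref{eq:stein} gives
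$v'=(i-1)u+f_i(y_1)\cE\in\cT$. This is $iu$, plus lower powers of $y_1$
times $e_1$, plus a field with zero first component. Hence $J[\mu]$ is
triangular in the monomial basis, with positive diagonal.

\smallskip
\emph{4. Compact support.}
Mollify the density of $\mu$ at scale $1/\ell$, add $e^{-\ell}$, and
restrict to $D=[-\ell,\ell]^d$. As $\ell\to\infty$ the moments converge
to those of $\mu$, and the density stays bounded below on a fixed ball.
Fix a smooth nonnegative bump supported in that ball. The Gram matrix of
the monomials of degree at most $3n$ with respect to the bump is
invertible. Adding the bump times a polynomial therefore makes all
moments of degree $0,\dots,3n$ equal to those of $\mu$. For large $\ell$
this polynomial is small, so the density remains positive. This defines
$\nu_*$. \hfill$\blacksquare$

\subsection{The trapping estimate}\label{app:trap}

Finite and infinite ensembles are treated together, through the flow
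$\Phi_t$ of \eqref{eq:fpf} on a box that carries the initial ensemble.
Let $\mathcal H$ be the Sobolev space $H^k$ of maps from a box to $\R^d$,
with integer $k>d/2$, normed so as to dominate the supremum norm. It is
an algebra componentwise, and $\|f\circ Y\|_{\mathcal H}\le C\|f\|_{C^k}$
for $Y$ in a bounded set. Thus $\Phi_t$ solves a locally Lipschitz SDE in
the Hilbert space $\mathcal H$, as long as $A$ is invertible and the
range stays in the chart. The particles are $\Phi_t(X_0^i)$.

\begin{lemma}\label{lem:trap}
For each $\eta\in(0,\frac12]$ there are $\rho,p_0>0$ with the following
property. Let the initial ensemble be given by a frame $(c_0,I,S_0)$,
with $s=\varepsilon$, and any probability measure $\nu_0$ on $D$, where
\[
 \varepsilon,\ |c_0|,\ \mathsf d(\nu_0,\nu_*)\le\rho,\qquad
 \Big|\frac{\log s_k}{\log s}-b_k\Big|\le\frac{\delta_0}2 .
\]
Let the true state $X$ be fixed, and suppose that for some $\Lambda\ge1$,
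\begin{equation}\label{eq:side}
 |h(c_0)-h(X)-\Lambda\varepsilon p|\le\Lambda\varepsilon/8 .
\end{equation}
Then false lock has probability at least $p_0$. If $\Lambda\ge1/\rho$, it
has probability at least $1-\eta$.
\end{lemma}

\emph{Proof.}
We take $\delta$ small, and then $\rho\le\delta/2$ small. Constants $C$
do not depend on $\delta,\rho,\varepsilon,\nu_0$ or $\Lambda$.

\smallskip
\emph{1. A moving frame.}
Put $\mathrm d\cI=\mathrm dZ-h(c)\ud t$. Let $M_j^<$ be the strictly
lower triangular part of $M_j$, and set
$\Omega_j=SM_j^<S^{-1}-(SM_j^<S^{-1})^T$. Define the frame by the It\^o
equations
\begin{equation}\label{eq:frame}
\begin{gathered}
 \mathrm dc=sB\sum_ja_j\ud\cI^j,\qquad
 \mathrm d\log s_k=s\sum_j(M_j)_{kk}\ud\cI^j,\\
 \mathrm dU=U\sum_j\big(s\,\Omega_j\ud\cI^j
 +\tfrac12s^2\Omega_j^2\ud t\big).
\end{gathered}
\end{equation}
Then $U$ stays orthogonal, and the extra constraints of Case~1 are
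preserved. By Lemma~\ref{lem:normal}, $\Omega_j=O(s^\alpha)$ and
$S^{-1}\Omega_jS=M_j^<+O(s^\alpha)$. Consequently
\[
 B^{-1}\mathrm dB=s\sum_j(M_j+O(s^\alpha))\ud\cI^j+O(s^2)\ud t .
\]
Let $Y_t(y)=B_t^{-1}(\Phi_t(c_0+S_0y)-c_t)$ for $y\in D$. Then
$Y_0=\mathrm{id}$ and $\nu_t=(Y_t)_*\nu_0$. The error term in
\eqref{eq:fpf} is $\mathrm d\cI+O(s)\ud t$. The diffusion coefficients of
$B^{-1}\mathrm d\Phi$, $B^{-1}\mathrm dc$ and $B^{-1}\mathrm dB$ are
$O(s)$, so all It\^o corrections are $O(s^2)$. The affine part of
\eqref{eq:normal} cancels against the motion of the frame, leaving
\begin{equation}\label{eq:Y}
 \mathrm dY=s\sum_j\big[p_j'\,w[\nu](Y)+O(s^\alpha)\big]\ud\cI^j
 +O(s^2)\ud t\qquad\text{in }\mathcal H .
\end{equation}

Let $C_h\ge1$ be a Lipschitz constant of $h$ near the origin. Let $\tau$
be the first time at which one of the following fails:
\begin{equation}\label{eq:stop}
 s<2\varepsilon,\quad
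 \Big|\frac{\log s_k}{\log s}-b_k\Big|<\delta_0,\quad
 |U-I|<\delta,\quad
 \|Y-\mathrm{id}\|_{\mathcal H}<\frac\delta2,\quad
 |c-c_0|<\frac\varepsilon{8C_h}.
\end{equation}
Up to $\tau$ the system is in a $\delta$-state. The equation for $\log s$
then has bounded coefficients, so $s$ does not reach zero in finite time.
The solution therefore exists up to $\tau$. All processes below are
stopped at $\tau$.

\smallskip
\emph{2. A clock.}
For use in Step~6, we allow the drift of $Z$ before $\tau$ to be
$h(X)-\vartheta_t$, where
\[
 \vartheta_t=\Theta\,\varepsilon^{1/4}s_t^{3/4}\,p,\qquad\Theta\ge0 .
\]
The actual model is $\Theta=0$. Now $\mathrm d\cI=-g\ud t+\mathrm dW$,
with $g=h(c)-h(X)+\vartheta$. Put $\gamma=p\cdot g$. By \eqref{eq:side}
and \eqref{eq:stop},
\begin{equation}\label{eq:gamma}
 \gamma\ge\tfrac34\big(\Lambda\varepsilon
 +\Theta\varepsilon^{1/4}s^{3/4}\big),\qquad |g|\le2\gamma .
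\end{equation}
Set $\mathrm d\sigma=s\gamma\ud t$ and $\zeta=(s/\varepsilon)^\alpha$.
Then
\begin{equation}\label{eq:logs}
 \mathrm d\log s_k=-(b_k+o(1))\ud\sigma+O(s)\ud W .
\end{equation}

Until the end of Step~4, assume $\Lambda+\Theta\ge1/\rho$. Then
\eqref{eq:gamma} gives $s/\gamma\le C\rho(s/\varepsilon)^{1/4}$, and so
\begin{equation}\label{eq:small}
 s^\alpha\ud\sigma+s^2\ud t\le C\rho^\alpha\zeta\ud\sigma .
\end{equation}
By \eqref{eq:logs} and \eqref{eq:small}, the drift of $\zeta$ is at most
$-\frac\alpha2\zeta\ud\sigma$ for small $\delta$ and $\rho$. Hence
\begin{equation}\label{eq:zeta}
 \E\int_0^\tau\zeta\ud\sigma\le2/\alpha .
\end{equation}
Call a process $\mathcal R$, with values in a Hilbert space,
\emph{negligible} if $\mathcal R_0=0$ and
$\mathrm d\mathcal R=O(s^\alpha)\ud\sigma+O(s^2)\ud t+O(s)\ud W$. By
\eqref{eq:small}, \eqref{eq:zeta} and Doob's inequality, such a process
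satisfies
\begin{equation}\label{eq:negl}
 \E\sup_t|\mathcal R_t|\le C\rho^{\alpha/2}.
\end{equation}

\smallskip
\emph{3. The shape.}
Equation \eqref{eq:Y} says that $\mathrm dY=-\gamma'w(Y)\ud\sigma$ up to
a negligible term, where $\gamma'=p'\cdot g/\gamma\in[\frac12,2]$. We
claim that
\begin{equation}\label{eq:shape}
 \E\sup_t\|Y_t-\mathrm{id}\|_{\mathcal H}\le C\rho^{\alpha/2}.
\end{equation}
In Case~1 this is \eqref{eq:negl}, because $w=0$. In Case~2, It\^o's
formula for the moments of $\nu$ gives
$\mathrm dw=-\gamma'J[\nu]w\ud\sigma$ up to a negligible term. By
Lemma~\ref{lem:normal}(ii) and Lyapunov's theorem, there are an inner
product on $\cT_2$ and $\lambda\in(0,\alpha/4]$ such that
$\langle u,J[\nu]u\rangle\ge\lambda|u|^2$ for all small $\delta$. The
drift of $|w|^2$ is then at most
$(-\lambda|w|^2+C_1\rho^\alpha\zeta)\ud\sigma$ for a constant $C_1>0$.

It follows that $V=|w|^2+(4C_1/\alpha)\rho^\alpha\zeta$ has drift at most
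$-\lambda V\ud\sigma$. By concavity, $\sqrt V$ has drift at most
$-\frac\lambda2\sqrt V\ud\sigma$. Since $|w[\nu_0]|\le C\rho$,
\[
 \E\int_0^\tau|w|\ud\sigma\le\frac2\lambda\sqrt{V_0}
 \le C\rho^{\alpha/2}.
\]
Together with \eqref{eq:negl}, this proves \eqref{eq:shape}.

\smallskip
\emph{4. The exit probability.}
Consider the processes
\[
 \log\frac s{2\varepsilon},\qquad
 \pm(\log s_k-b_k\log s)+\delta_0\log s .
\]
For small $\rho$, each starts at or below $-\log2$. By \eqref{eq:logs},
each has nonpositive drift and a negligible martingale part. The first
two conditions in \eqref{eq:stop} can fail only if one of them reaches
zero. Next, $U-I$ is negligible. Finally, \eqref{eq:frame} and
$s/\varepsilon\le2\zeta$ give
\[
 \mathrm d(c/\varepsilon)=o(1)\,\zeta\ud\sigma+O(s)\ud W .
\]
Markov's inequality and \eqref{eq:zeta}--\eqref{eq:shape} now bound the
probability of $\{\tau<\infty\}$ by $o(1)+C\rho^{\alpha/2}/\delta$. Fix
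$\delta$ and then $\rho$ so that this is at most $\eta$.

\smallskip
\emph{5. No exit implies false lock.}
Let $\Theta=0$, with any $\Lambda\ge1$, and consider the event
$\{\tau=\infty\}$. The It\^o correction in
$\mathrm d(1/s)=\mathrm de^{-\log s}$ is nonnegative. So $1/s$ has drift
at least $\gamma/2\ge3\varepsilon/8$, and its diffusion coefficient is
bounded. Hence $s_t=O(1/t)$ almost surely.

Both coefficients of $\mathrm dc$ are then $O(t^{-2})$. If $\mathcal M$
is the martingale part of $c$, then $\int t\ud\mathcal M_t$ has finite
quadratic variation and converges. Integration by parts gives
$\mathcal M_\infty-\mathcal M_t=O(1/t)$. Thus $c_t=c_\infty+O(1/t)$. The
ensemble lies within $Cs_t$ of $c_t$, and
$|h(c_\infty)-h(X)|\ge3\Lambda\varepsilon/4$. This is a false lock. With
Step~4, the assertion for $\Lambda\ge1/\rho$ follows.

\smallskip
\emph{6. Change of measure.}
Let $\Lambda\ge1$ be arbitrary and fix $T<\infty$. Let $\Prob$ and
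$\mathsf Q$ be the laws of $Z$ on $[0,T]$ for $\Theta=0$ and
$\Theta=1/\rho$. Step~4 gives $\mathsf Q(\tau>T)\ge\frac12$. The drift
$\vartheta$ is bounded, and
$\mathrm dt\le\frac43\ud\sigma/(s\varepsilon)$. By Girsanov's theorem and
\eqref{eq:zeta}, the relative entropy satisfies
\[
 \mathrm{KL}(\mathsf Q\,\|\,\Prob)
 =\frac{\Theta^2}2\E_{\mathsf Q}\int_0^{\tau\wedge T}
 \varepsilon^{1/2}s^{3/2}\ud t
 \le C\Theta^2\,\E_{\mathsf Q}\int_0^{\tau\wedge T}\zeta\ud\sigma
 \le C\rho^{-2}.
\]
For any event $F$ one has
$\mathsf Q(F)\log(1/\Prob(F))\le\mathrm{KL}(\mathsf Q\,\|\,\Prob)+\log2$.
Therefore $\Prob(\tau>T)\ge p_0:=\frac14\exp(-2C\rho^{-2})$. Let
$T\to\infty$ and apply Step~5. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:one}}\label{app:one}

We show that a nearly two-point prior leads, with high probability, to
the situation of Lemma~\ref{lem:trap} with $\Lambda$ large. We may assume
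$\eta<1$.

\smallskip
\emph{1. The prior and its scaling limit.}
Let $D_0=[2,6]\times[-1,1]^{d-1}$ and
$S_\varepsilon=\diag(\varepsilon^{b_k})$. Choose probability measures
$\mu_\varepsilon$ with smooth positive densities on $D_0$ that converge
weakly to $\nu_*$ as $\varepsilon\to0$. Let the prior be the image of
$\mu_\varepsilon$ under
\[
 \xi\mapsto S_\varepsilon(\xi_1,\varepsilon\xi_2,\dots,\varepsilon\xi_d).
\]
It is regular. We call $\xi$ the label of its image. Let
$\xi^*\in\{2,6\}$ be the value nearest to the first coordinate of the
label of $X$. Let $\varepsilon\to0$ and $N\to\infty$ in any manner, with
$N=\infty$ allowed. Then, in probability, the label distribution of the
ensemble tends to $\nu_*$, and the label of $X$ differs from $\xi^*e_1$
by a quantity tending to zero.

Let $x_t^\varepsilon(\xi)$ be $S_\varepsilon^{-1}$ times the position, at
time $t/\varepsilon^2$, of the point with label $\xi$. It solves
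\eqref{eq:fpf} with gains
$\varepsilon^{-1}S_\varepsilon^{-1}\K_j(S_\varepsilon\,\cdot)$,
observation function $\varepsilon^{-1}(h(S_\varepsilon\,\cdot)-h(0))$ and
observation noise $\varepsilon W_{t/\varepsilon^2}$.

Apply \eqref{eq:affine} with the frame $(0,I,S_\varepsilon)$. It shows
that the coefficients of this equation converge uniformly on each set
where $\|x\|_{\mathcal H}$ is bounded and the variance of the first
coordinate is bounded below. On such sets the limiting coefficients are
Lipschitz in $x$ and in the label distribution. Let $x_t$ solve the
limiting equation with the same noise, label distribution $\nu_*$, true
state $\xi^*e_1$ and $x_0(\xi)=\xi_1e_1$. Step~2 shows that $x_t$ exists
for all time and has positive variance. Localization and Gronwall's
inequality then give, for each fixed $T$,
\begin{equation}\label{eq:conv}
 \|x_T^\varepsilon-x_T\|_{\mathcal H}\to0\quad\text{in probability}.
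\end{equation}

\smallskip
\emph{2. Solution of the limiting equation.}
We look for $x_t(\xi)=(c_t+s_ty_t(\xi_1))e_1$, with scalar $c_t$ and with
$y_t$ fixing $2$ and $6$. By \eqref{eq:affine}, the limiting gain on the
first axis is then $p_js(x-c)e_1$. Write $W$ for the component of the
rescaled noise along $p$. The equation becomes
\[
 \mathrm dx=s^2y\,\big[(\xi^*-c)\ud t+\mathrm dW\big]
 -\tfrac12s^3(y^2+2y)\ud t .
\]
Since $\frac12(y^2+2y)=\frac12(y-2)(y-6)+5y-6$, it is solved by
\begin{equation}\label{eq:two}
 \mathrm dc=6s^3\ud t,\qquad
 \mathrm ds=s^2\big[(\xi^*-c-5s)\ud t+\mathrm dW\big],\qquad
 \mathrm dy=-\tfrac12s^2(y-2)(y-6)\ud t,
\end{equation}
with $c_0=0$, $s_0=1$ and $y_0=\mathrm{id}$. The process $r=1/s$ obeys
\begin{equation}\label{eq:r}
 \mathrm dr=(c-\xi^*+6/r)\ud t-\mathrm dW .
\end{equation}
As $c\ge0$, the drift of the positive process $s$ is bounded above, so
$s$ does not explode. Then $c$ stays finite, and by \eqref{eq:r} so does
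$r$. The map $y_t$ is a diffeomorphism of $[2,6]$ that fixes the
endpoints. The solution is therefore global, with variance $3s_t^2>0$.

\smallskip
\emph{3. The zero of the gain passes the true state.}
Put $u=(c-\xi^*)r$. From \eqref{eq:two} and \eqref{eq:r},
\[
 \mathrm du=s^2(u^2+6u+6)\ud t-su\ud W .
\]
Let $T_0$ be the first time at which $u=0$. For $F(u)=u+2e^{2u+10}$, the
drift of $F(u)$ is $s^2$ times
\[
 (u^2+6u+6)+8e^{2u+10}(u^2+3u+3).
\]
This is at least $1$. Indeed, for $u\le-5$ the first term is at least $1$
and the second is positive. For $u\ge-5$ they are at least $-3$ and $6$.
Since $F$ is bounded above on $(-\infty,0]$, we get
$\E\int_0^{T_0}s^2\ud t<\infty$.

On $\{T_0=\infty\}$ we thus have $u<0$ and
$\int_0^\infty s^2\ud t<\infty$. The equation
\[
 \mathrm d\log r=s^2(u+\tfrac{11}2)\ud t-s\ud W
\]
then shows that $r$ is bounded. This contradicts
$\int_0^\infty r^{-2}\ud t<\infty$. Hence $T_0<\infty$ almost surely.
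Because $c$ is strictly increasing, $c_t-\xi^*$ is bounded below by a
positive number for $t\ge T_0+1$. By \eqref{eq:r}, $r_t\to\infty$, and so
$u_t\to\infty$ almost surely.

\smallskip
\emph{4. Entering the trap.}
Take $\rho$ from Lemma~\ref{lem:trap} for $\eta/3$. Choose $T$ such that
$\Prob(u_T\ge1/\rho)\ge1-\eta/3$ for both values of $\xi^*$. At time
$T/\varepsilon^2$, describe the actual ensemble in the frame
$(\varepsilon c_Te_1,\,I,\,s_TS_\varepsilon)$.

By \eqref{eq:conv}, the ensemble in this frame is supported in $D$ with
probability tending to one, and it converges in probability to $\nu_*$.
The center and the scale $\varepsilon s_T$ tend to zero, and the ratios
of logarithms in Lemma~\ref{lem:trap} tend to $b_k$. Moreover
\[
 \frac{h(\varepsilon c_Te_1)-h(X)}{\varepsilon s_T}-u_T\,p\to0
 \quad\text{in probability}.
\]
So for all small $\varepsilon$ and all large $N\le\infty$, the hypotheses
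of Lemma~\ref{lem:trap} hold, with $\Lambda=u_T\ge1/\rho$, on an event of
probability at least $1-2\eta/3$. Apply the lemma conditionally on $X$,
the initial particles and the noise up to time $T/\varepsilon^2$.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:all}}\label{app:all}

Take $\rho$ and $p_0$ from Lemma~\ref{lem:trap} for $\eta=\frac12$. Let
the prior be the image of $\nu_*$ under
$S_\varepsilon=\diag(\varepsilon^{b_k})$. It is regular, and its support
shrinks to $x_0$ as $\varepsilon\to0$. In the frame $(0,I,S_\varepsilon)$
the initial ensemble $\nu_0$ is the empirical measure of $N$ samples from
$\nu_*$, or $\nu_*$ itself. There is thus an $N_0$, independent of
$\varepsilon$, such that $\mathsf d(\nu_0,\nu_*)\le\rho$ with probability
at least $\frac12$ whenever $N\ge N_0$.

Write $X=S_\varepsilon y^*$, where $y^*\sim\nu_*$ is independent of the
particles. Since $b_k>1$ for $k\ge2$,
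\[
 \varepsilon^{-1}\big(h(0)-h(X)\big)\to-y_1^*\,p
 \quad\text{as }\varepsilon\to0,\ \text{uniformly in }y^*\in D .
\]
For small $\varepsilon$, condition \eqref{eq:side} therefore holds with
$\Lambda=-y_1^*$ whenever $y_1^*\le-1$. Lemma~\ref{lem:trap} gives the
theorem with $p_*=\frac12\,p_0\,\nu_*(y_1\le-1)>0$.
\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:ridge}}\label{app:ridge}

Smooth functions on $G$ are Lipschitz for the Frobenius norm, so
$|\Cov_{\pi_t}(h_j,\psi_l)|\le CV_t$. Since
$\|(A+\lambda I)^{-1}\|\le1/\lambda$, the gains are $O(V_t)$ in $C^2$.
Also $V_t$ is bounded. Written in matrix entries, the coefficients of
\eqref{eq:fpf} are thus Lipschitz in the particle position, with constant
$O(V_t)$. It\^o's formula gives
$\mathrm dV=O(V^2)\ud t+O(V^2)\ud W$. Hence $V$ stays positive and
\[
 \mathrm d\log V=O(V)\ud t+O(V)\ud W .
\]
On the event $\int_0^\infty V\ud t<\infty$, the process $\log V$
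converges almost surely to a finite limit. This is incompatible with the
event, which therefore has probability zero. A false lock would give
$V_t=O(t^{-2})$. \hfill$\blacksquare$

\end{document}
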